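# Worst-Case Iteration Complexity of C-CLF-CBF-RRT among Ellipsoidal Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampling-based planner `C-CLF-CBF-RRT` certifies its edges with control Lyapunov functions (CLFs) and control barrier functions (CBFs). This paper studies how its number of iterations grows with the number $M$ of obstacles. We consider fully actuated systems in a fixed dimension $n$, quadratic CLFs of bounded condition number, uniform sampling, and a fixed steering length. The obstacles are disjoint ellipsoids of bounded aspect ratio, kept a fixed distance from the start, the goal point, and the boundary of a bounded convex workspace. For $n\ge3$, we show that $O(M^{n/(n-2)})$ iterations suffice in expectation, however small the obstacles and the gaps between them. We also construct environments that require $M^{n/(n-2)-\varepsilon}$ iterations, with an aspect ratio that depends only on $n$ and $\varepsilon$. For $n=2$, no bound in terms of $M$ exists. If the obstacles remain disjoint after dilation by a fixed factor, the worst case is $\Theta(M^{n/(n-1)}/(\log M)^{1/(n-1)})$ for every $n\ge2$.

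## I. Introduction

A sampling-based planner is probabilistically complete if it eventually finds a path whenever a suitable one exists. This property leaves open how long the search takes. The question is of particular interest for `C-CLF-CBF-RRT`, introduced by Mestres, Nieto-Granda, and Cortés [1], which accepts an edge by checking the compatibility of a CLF and a CBF on an entire Lyapunov sublevel set. That test differs from collision checking in two opposite ways. It lets an edge cut through the side of a large obstacle, because the controller can slide around it. It also rejects an edge as soon as the sublevel set contains an obstacle, no matter how small. The goal of this work is to quantify the combined effect of these two features.

*Literature Review.* Guarantees for probabilistic roadmaps and for rapidly-exploring random trees (RRTs) [2] are usually expressed through the clearance $\delta$ of a path that is assumed to exist [3], [4]. For roadmaps in a fixed dimension, order $\delta^{-n}$ samples are necessary and sufficient [5]. The work [6] finds the order of the covering time of RRT without obstacles. The analyses of the CBF-based planners [7], [8] also start from a path of given clearance, while [9] reduces the cost of individual extensions. Complexity bounds in terms of the number of fat obstacles are classical for exact planning [10], but we are not aware of matching bounds of this kind for the iterations of an RRT.

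The closest work is [1]. Its Proposition VI.4 assumes a compatible path with suitable neighborhoods of its waypoints, and bounds the failure probability through the probabilities of sampling these neighborhoods. Those quantities are not estimated in terms of the environment. Its Remark VI.6 notes that, for single integrators and spherical obstacles, the closed-form test gives the planner the same complexity as the geometric RRT (`GEOM-RRT`). That comparison concerns the cost of an iteration and not the number of iterations.

Several of our ingredients are known. A bounded obstacle obstructs compatibility at a point where the two gradients align [11], [12]. Covering a path by a chain of balls is the method of [3], [4]. Averaging over a family of curves is standard in geometric analysis [13], and projecting from a random center is an idea of Federer and Fleming [14]. Our main example is related in spirit to the planar packings by smooth convex sets with one-dimensional residual set in [15]. Here the obstacles must be ellipsoids, so we overlap them at different heights.

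*Statement of Contributions.* We bound the number of iterations of `C-CLF-CBF-RRT` among at most $M$ disjoint ellipsoids of aspect ratio at most $\kappa$. Throughout, we assume full actuation, quadratic CLFs of bounded condition number, uniform sampling, and fixed margins and steering length (cf. Section III). Our contributions are:

(i) For $n\ge3$ and $\varepsilon>0$, we construct environments with $\kappa=\kappa(n,\varepsilon)$ that require $M^{n/(n-2)-\varepsilon}$ iterations with probability tending to one (Proposition VI.3).

(ii) For $n\ge3$ and every $\kappa$, we show that $O(M^{n/(n-2)})$ iterations suffice in expectation, with an exponential tail (Proposition VI.5). No compatible path, minimum gap, or minimum obstacle size is assumed. Hence $n/(n-2)$ is the smallest exponent valid for all $\kappa$.

(iii) For $n=2$, we show that a fixed number of discs can force arbitrarily many iterations (Proposition VI.6).

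(iv) For $n\ge2$ and obstacles that remain disjoint after a fixed dilation, we find the worst case up to a constant factor (Propositions V.1 and V.2). In the plane it is $\Theta(M^2/\log M)$. It is attained in environments that `GEOM-RRT` solves in $O(1)$ iterations with probability at least $0.9$.

We do not determine the exponent in (i)–(ii) for an individual value of $\kappa$. For balls in $\mathbb R^3$, we show that it lies between $2.29$ and $3$.

*Notation.* We write $\mathcal B(x,s)$ for a closed Euclidean ball, $\mathrm{Cl}$ for closure, and $[p,q]$ for a segment. Curves are Lipschitz. The length of $\gamma$ is $|\gamma|$, and $|\gamma\cap A|$ is the length it spends in $A$, counted with multiplicity. A random curve has *mean length measure* $\mu(A)=\mathbb E|\gamma\cap A|$. An $s$-net of a set is a finite subset within distance $s$ of all its points. We write $a\lesssim b$ if $a\le Cb$. Unless stated otherwise, constants depend only on the parameters $n,\kappa,\chi,D$ of Section III, and on $\lambda$ when it is present.

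## II. Preliminaries

Here we recall the edge test and the planner of [1].

### A. Compatibility of CLFs and CBFs

Consider the system $\dot x=f(x)+g(x)u$ with $x\in\mathbb R^n$. Let $V$ and $W$ be positive definite with respect to a point $q$, let $\{h\ge0\}$ be a safe set, and let $\alpha$ be of extended class $\mathcal K_\infty$. The CLF and CBF conditions on the velocity $v=f(x)+g(x)u$ are

$$\nabla V(x)^Tv\le-W(x),\qquad \nabla h(x)^Tv\ge-\alpha(h(x)).\tag{1}$$

The pair $V,h$ is *compatible at $x$* if one input satisfies both.

### B. The `C-CLF-CBF-RRT` Algorithm

The workspace $\mathcal R$ contains obstacles $\mathcal O_l=\{h_l<0\}$, and $\mathcal F=\mathcal R\setminus\bigcup_l\mathcal O_l$ is the free space. The algorithm grows a tree from $x_{\rm init}$ by repeating the following steps.

1. Draw a uniform sample from $\mathcal R$, independently of the past, and find the vertex $p$ nearest to it.
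2. Let $q$ be the sample if it is within distance $\eta$ of $p$. Otherwise, let $q$ be the point at distance $\eta$ from $p$ toward the sample. Discard $q$ if $q\notin\mathcal F$.
3. Select a CLF $V_q$ with respect to $q$, and set $\Theta=\{x:V_q(x)\le V_q(p)\}$.
4. Try finitely many choices of $W$ and $\{\alpha_l\}$. Accept the vertex $q$ and the edge $p\to q$ if, for one choice, $V_q$ and $h_l$ are compatible on $\Theta\setminus\mathcal O_l$ for every obstacle whose closure meets $\Theta$.

We denote by $T$ the number of iterations until a vertex lies in the goal set $\mathcal X_{\rm goal}$. The algorithm `GEOM-RRT` replaces steps 3 and 4 by the test $[p,q]\subset\mathcal F$.

Enforcing all barrier constraints simultaneously during execution may require larger gains, cf. [1, Appendix]. This has no effect on the tree or on $T$.

## III. Problem Statement

Fix $n\ge2$, $\kappa,\chi\ge1$, and $D\ge80$. We make the following standing assumptions.

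**(A1) Obstacles.** There are at most $M$ obstacles, where $M\ge2$. Their closures are pairwise disjoint, and
$$h_l(x)=(x-c_l)^TR_l(x-c_l)-r_l^2,\qquad I\preceq R_l\preceq\kappa^2I,\quad r_l>0.$$
Every ellipsoid of aspect ratio at most $\kappa$ has this form.

**(A2) Margins.** The set $\mathcal R$ is compact and convex, with diameter at most $D$, and contains each $\mathcal O_l+\mathcal B(0,1)$. The balls $\mathcal B(x_{\rm init},1)$ and $\mathcal X_{\rm goal}=\mathcal B(x_{\rm goal},1)$ lie in $\mathcal F$, and $x_{\rm init}\notin\mathcal X_{\rm goal}$. The steering length satisfies $\eta\ge1$.

**(A3) Dynamics and certificates.** The matrix $g(x)$ is square and invertible, and
$$V_q(x)=(x-q)^TP_q(x-q),\qquad I\preceq P_q\preceq\chi^2I.$$
Step 4 is decided exactly. One of the choices it tries satisfies, for some $\alpha_0>0$, $W\le\alpha_0V_q$ and $\alpha_l(s)\ge\alpha_0s$ for all $l$ and $s\ge0$.

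For quadratic $W$ and linear gains, the last requirement is met after enough of the retries in [1, Section V.C], which scale $W$ down and the gains up.

For $\lambda>0$, an environment is *$\lambda$-separated* if the dilates $c_l+(1+\lambda)(\mathcal O_l-c_l)$ are pairwise disjoint. Our aim is to find the worst-case growth of $T$ with $M$, with and without separation.

All our examples use $\mathcal R=\mathcal B(0,40)$, $x_{\rm goal}=0$, and $\|x_{\rm init}\|=30$. We call a very small spherical obstacle a *speck*.

## IV. Compatible Edges and Chains of Cells

In this section we replace step 4 by two geometric conditions and use the first to bound $T$ along a curve. Both the test and the bound are governed by the local scale

$$\rho(x)=\min\Big\{1,\ \min_l\big(\|x-c_l\|+r_l\big)\Big\}.$$

This function is positive and $1$-Lipschitz, and $\rho\ge1/2$ within distance $1/2$ of $x_{\rm init}$ or $x_{\rm goal}$. Since $\mathcal O_l\subset\mathcal B(c_l,r_l)$, we have $\rho(x)\le\mathrm{dist}(x,\mathcal O_l)+2r_l$, and therefore

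$$\mathrm{dist}(x,\mathcal O_l)\le\rho(x)/3\quad\Longrightarrow\quad r_l\ge\rho(x)/3.\tag{2}$$

### A. Accepted and Rejected Edges

**Lemma IV.1.** *(Geometric Conditions for Compatibility):* Let $p,q\in\mathcal F$.

(i) If $\|p-q\|\le\rho(q)/(3\chi^2\kappa^2)$, then $p\to q$ is accepted.

(ii) If $\mathcal B(z,\|z-p\|/\chi)$ contains an obstacle for some $z\in[p,q]$, then $p\to q$ is rejected, for all $W$ and $\{\alpha_l\}$.

*Proof.* (i) Let $s=\chi\|p-q\|$, so that $\Theta\subset\mathcal B(q,s)$. If $\mathrm{Cl}(\mathcal O_l)$ meets $\Theta$, then (2) gives $r_l\ge\rho(q)/3\ge\chi\kappa^2s$. At $x\in\Theta\setminus\mathcal O_l$, choose the input that produces

$$v=\alpha_0\Big(q-x+\kappa^2\|x-q\|^2\frac{\nabla h_l(x)}{\|\nabla h_l(x)\|^2}\Big).$$

Expanding $h_l$ at $x$ gives $0\le h_l(q)\le h_l(x)+\nabla h_l(x)^T(q-x)+\kappa^2\|x-q\|^2$. Hence $\nabla h_l(x)^Tv\ge-\alpha_0h_l(x)$.

Next, $\|\nabla h_l(x)\|\ge2r_l$, $\|\nabla V_q(x)\|\le2\chi\sqrt{V_q(x)}$, and $\|x-q\|\le\sqrt{V_q(x)}$. It follows that

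$$\nabla V_q(x)^Tv\le\alpha_0V_q(x)\big(-2+\chi\kappa^2\|x-q\|/r_l\big)\le-\alpha_0V_q(x).$$

Thus (1) holds for the choice in (A3).

(ii) Write $\|x\|_P=(x^TP_qx)^{1/2}$. For $x$ in the stated ball,
$$\|x-q\|_P\le\|z-p\|+\|z-q\|_P\le\|z-p\|_P+\|z-q\|_P=\|p-q\|_P.$$
So $\Theta$ contains some $\mathrm{Cl}(\mathcal O_l)$. A maximizer $x^*$ of $V_q$ on that set satisfies $x^*\ne q$, $h_l(x^*)=0$, and $\nabla V_q(x^*)=\beta\nabla h_l(x^*)$ with $\beta>0$. At $x^*$, the second inequality in (1) forces $\nabla V_q^Tv\ge0$, which contradicts the first. ∎

Our lower bounds combine part (ii) with a consequence of step 2: *a vertex whose incoming edge is shorter than $1$ is itself a sample.*

### B. From Curves to Iteration Bounds

Set $\theta=1/(30\chi^2\kappa^2)$ and define the *cell* $\mathcal C(x)=\mathcal F\cap\mathcal B(x,\theta\rho(x))$.

A *connecting curve* runs from $\mathcal B(x_{\rm init},1/2)$ to $\mathcal B(x_{\rm goal},1/2)$. It need not avoid the obstacles. Given such a curve $\gamma$, prepend the segment from $x_{\rm init}$ to its first point. Let $x_0=x_{\rm init}$, and let $x_{j+1}$ lie at arclength $\theta\rho(x_j)$ after $x_j$. Stop at the first $x_J$ for which less length than this remains. We call $x_0,\dots,x_J$ the *chain* of $\gamma$. For dyadic $s\le1$, let $N_s$ count the indices $j$ with $s/2<\rho(x_j)\le s$.

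**Lemma IV.2.** *(Following a Chain):*

(i) If samples land in $\mathcal C(x_1),\dots,\mathcal C(x_J)$ at increasing iterations, then the algorithm has terminated by the last of them.

(ii) If $S=\sum_j\mathrm{vol}(\mathcal R)/\mathrm{vol}(\mathcal C(x_j))$ is finite, then $\mathbb P(T>i\lceil2S\rceil)\le2^{-i}$ for every integer $i\ge1$.

(iii) We have $N_s\lesssim s^{-1}\sum_l|\gamma\cap\mathcal B(c_l,2s)|$ for $s\le1/4$, and $N_{1/2}+N_1\lesssim1+|\gamma|$.

*Proof.* (i) Suppose $p\in\mathcal C(x_j)$ is a vertex when $q\in\mathcal C(x_{j+1})$ is sampled. Then $\|p-q\|\le4\theta\rho(x_j)\le8\theta\rho(q)$. The nearest vertex is at least as close to $q$. So step 2 does not move $q$, and Lemma IV.1(i) accepts it. Induction from $x_{\rm init}\in\mathcal C(x_0)$ ends in $\mathcal C(x_J)\subset\mathcal X_{\rm goal}$.

(ii) The expected number of samples needed to visit the cells in order is at most $S$. Each block of $\lceil2S\rceil$ samples therefore does so with probability at least $1/2$, independently of the other blocks.

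(iii) If $s/2<\rho(x_j)\le s\le1/4$, then $j<J$ and $x_j$ is not on the prepended segment. The arc from $x_j$ to $x_{j+1}$ has length at least $\theta s/2$ and lies in $\{\rho\le2s\}\subset\bigcup_l\mathcal B(c_l,2s)$. All remaining arcs have length at least $\theta/4$. ∎

## V. Analysis for Separated Obstacles

Here we show that the worst case of $\mathbb E[T]$ over $\lambda$-separated environments is of order

$$\Phi(M)=\frac{M^{n/(n-1)}}{(\log M)^{1/(n-1)}}.$$

### A. Lower Bound

The example surrounds the goal with about $\log M$ layers of specks.

**Proposition V.1.** *(A Shell of Specks):* There are $c,C>0$ with the following property. For all large $M$, there is a $\lambda$-separated environment of at most $M$ balls, of arbitrarily small total volume, in which $\mathbb P(T\ge c\,\Phi(M))\ge1-1/M$. In the same environment, `GEOM-RRT` terminates within $C$ iterations with probability at least $0.9$.

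*Proof.* Let $\delta$ be small, $k=\lceil2n\log(1/\delta)\rceil$, and $L=\chi\sqrt n$. Place a speck of radius $r\le\delta/4$ at each point of $\delta\mathbb Z^n$ within $(k+2)L\delta$ of the sphere $\Sigma=\partial\mathcal B(0,5)$. There are $O(k\delta^{1-n})$ specks.

If $\mathrm{dist}(z,\Sigma)\le(k+1)L\delta$, then $\mathcal B(z,\sqrt n\,\delta)$ contains a speck. By Lemma IV.1(ii), an accepted edge $p\to q$ through such a point $z$ has $\|z-p\|<L\delta$.

A path to the goal has an edge that meets $\Sigma$, so it has a vertex $p_0$ within $L\delta$ of $\Sigma$. Let $p_1,p_2,\dots$ be the subsequent vertices. Suppose $i<k$ and $\mathrm{dist}(p_i,\Sigma)\le(i+1)L\delta$. Then $p_i\notin\mathcal X_{\rm goal}$. Moreover $\|p_{i+1}-p_i\|<L\delta$, since otherwise the point of this edge at distance $L\delta$ from $p_i$ would contradict the previous paragraph.

By induction, $p_1,\dots,p_k$ are samples, drawn in this order, with consecutive distances less than $L\delta$. A union bound gives, for some $C_1\ge1$,

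$$\mathbb P(T\le t)\le\binom tk(C_1\delta^n)^{k-1}\le\delta^{-n}\Big(\frac{eC_1t\delta^n}{k}\Big)^k.$$

For $t=\lfloor k\delta^{-n}/(e^2C_1)\rfloor$, this is at most $\delta^n$. Take $\delta=C_2(\log M/M)^{1/(n-1)}$, with $C_2$ so large that there are at most $M$ specks. Then $t\gtrsim\Phi(M)$, and $\delta^n\le1/M$ for large $M$.

Without obstacles the two planners coincide. Lemma IV.2(ii), applied to a segment, shows that they then terminate within a constant number of iterations with probability at least $0.99$. Almost surely, the edges of this obstacle-free run miss the centers of all specks. For small enough $r$, `GEOM-RRT` therefore performs the same successful run with probability at least $0.9$. A small $r$ also ensures $\lambda$-separation. ∎

### B. Matching Upper Bound

Following one chain yields $O(M^{n/(n-1)})$. To gain the logarithm we follow many chains at once, since one of them is likely to fill its smallest cells unusually quickly.

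**Proposition V.2.** *(Iteration Bound under Separation):* In every $\lambda$-separated environment, $\mathbb P(T>iC\Phi(M))\le2^{-i}$ for all integers $i\ge1$. In particular, $\mathbb E[T]\lesssim\Phi(M)$.

*Proof.* We may assume that $M$ is large and $\lambda\le1/(4D)$. Each dilate then lies within $1/4$ of its obstacle.

**A random curve.** Translate $[x_{\rm init},x_{\rm goal}]$ by a vector drawn uniformly from the orthogonal $(n-1)$-ball of radius $1/2$. Inside each dilate, apply the random push of Lemma A.2 in the coordinates $y=R_l^{1/2}(x-c_l)/r_l$, with
$$m=n,\qquad w=\lambda/4,\qquad a=1+\lambda/4,\qquad b=1+\lambda/2.$$
The result is a connecting curve $\gamma\subset\mathcal F$, and $\mathcal B(x,1/2)\subset\mathcal R$ for all $x\in\gamma$.

The mean length measure of the translated segment has bounded density. The dilates are disjoint, and each change of coordinates costs at most a factor $\kappa$. Lemma A.2 thus gives $\mu(A)\lesssim\mathrm{vol}(A)$ for $\gamma$. By Lemma IV.2(iii),

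$$\mathbb E[N_s]\lesssim Ms^{n-1}.\tag{3}$$

Let $x\in\gamma$. By (2), any obstacle closer to $x$ than $\min\{\theta,\lambda/(3\kappa)\}\rho(x)$ has a dilate that contains $x$. So there is at most one such obstacle. It is convex and does not contain $x$, and hence $\mathrm{vol}(\mathcal C(x))\gtrsim\rho(x)^n$. The same bound holds on the prepended segment.

**Many chains with disjoint small cells.** Let $k=c_0\log M$, with $c_0$ to be chosen, and let $\delta=(k/M)^{1/(n-1)}$. Call a cell $\mathcal C(x_j)$ *small* if $\rho(x_j)<\delta$. Define

$$S_1=\sum_j\max\{\rho(x_j),\delta\}^{-n},\qquad S_2=\sum_{\rho(x_j)<\delta}\Big(1+\log\frac{\delta}{\rho(x_j)}\Big).$$

Summing (3) over dyadic scales gives $\mathbb E[S_1]\lesssim M/\delta$ and $\mathbb E[S_2]\lesssim M\delta^{n-1}=k$. So, for some $C_1$ independent of $c_0$, the chain satisfies

$$S_1\le C_1M/\delta,\qquad S_2\le C_1k\tag{4}$$

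with probability at least $3/4$.

Let $\gamma'$ be an independent copy of $\gamma$. If a small cell of $\gamma'$ meets the small cell $\mathcal C(x_j)$ of $\gamma$, then $|\gamma'\cap\mathcal B(x_j,2\delta)|\ge\delta$. Given $\gamma$, this has probability $O(\delta^{n-1})$. Since $\gamma$ has at most $S_2$ small cells, the two curves have intersecting small cells with probability $O(k^2/M)$.

Now draw $2N$ independent curves, where $N=\lceil M^{1/4}\rceil$. With probability at least $1/2$, at least $N$ of them satisfy (4). With probability $1-o(1)$, no two have intersecting small cells. Fix $N$ chains with both properties.

**One chain is completed quickly.** Let the samples arrive at the times of a rate-two Poisson process, and color each one red or blue by a fair coin. The two colors form independent Poisson processes.

Give each chain a schedule that treats its cells in order. At a small cell, wait exactly $\delta^{-n}$. At any other cell, wait for the next red sample in it. The expected duration is $O(S_1)$. So for a suitable $t_0=O(M/\delta)$, with probability at least $3/4$, at least half of the schedules end by time $t_0$.

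Condition on the red samples, which determine the schedules. Call a chain *filled* if each of its small cells receives a blue sample during its waiting period. These events are independent across chains, because they concern disjoint regions. Within a chain the waiting periods are disjoint, so it is filled with probability at least

$$\prod_{\rho(x_j)<\delta}c\,(\rho(x_j)/\delta)^n\ge e^{-CS_2}\ge M^{-1/8},$$

provided $c_0$ is small. Among $N/2$ chains, one is therefore filled with probability $1-o(1)$.

At most $16t_0$ samples arrive by time $t_0$ with probability at least $7/8$. Consequently, a block of $\lceil16t_0\rceil$ samples visits all cells of some chain in order with probability at least $1/2$. The claim follows from Lemma IV.2(i), independence of blocks, and $M/\delta\lesssim\Phi(M)$. ∎

## VI. Analysis for Disjoint Obstacles

We now drop the separation assumption. A surface that encloses the goal has dimension $n-1$, but most of it can be hidden inside obstacles. We show that what remains can be reduced to seams of dimension close to $n-2$. Lining the seams with specks at resolution $\delta$ takes about $\delta^{-(n-2)}$ obstacles, whereas crossing them takes about $\delta^{-n}$ samples.

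### A. Lower Bound

Start with obstacles in the annulus $\mathcal A=\{1.5\le\|x\|\le25\}$ that have pairwise disjoint closures, and let $\mathcal F_0$ be their free space. Let $\Omega$ be compact with $\mathcal B(0,2)\subset\Omega\subset\mathcal B(0,25)$. Specks can be added arbitrarily close to any point of
$$\mathcal F'=\mathcal F_0\cap\{1.2\le\|x\|\le25\}$$
without violating disjointness or (A2).

After adding specks, consider a path of the tree from $x_{\rm init}$ to the goal. Let $p\to q$ be the edge into its first vertex in $\Omega$, and let $z\in\partial\Omega$ be the first point of that edge in $\Omega$. Set $q'=q$ if $\|q\|\ge1.2$. Otherwise, let $q'$ be a point of $[z,q]$ of norm $1.2$. With $\ell=\|q'-p\|$, Lemma IV.1(ii) gives

$$q'\in\mathcal F',\qquad \|z-q'\|\le\ell,\qquad \mathcal B(q',\ell/\chi)\text{ contains no speck}.\tag{5}$$

Note also that $q'=q$ whenever $\ell<0.8$.

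**Lemma VI.1.** *(Lining the Seams):* Let $Y\subset\mathcal R$ be finite, $\Lambda\ge1$, and $0<\delta<1/2$. Suppose that

$$\mathrm{dist}(z,Y)\le\Lambda\big(\delta+\mathrm{dist}(z,\mathcal F_0)\big)\qquad\text{for all }z\in\partial\Omega.\tag{6}$$

Then one can add $O(|Y|\log(1/\delta))$ specks so that, for every integer $k\ge1$ with $(1+\chi)^k\delta<1$ and every $t$,

$$\mathbb P(T\le t)\le C_k|Y|(t\delta^n)^k.$$

The constants depend only on $n,\chi,\Lambda$, and, for $C_k$, on $k$.

*Proof.* Let $\beta=1/(2\chi(1+\Lambda))$. For each $y\in Y$ and dyadic $s\in[\delta,200]$, take a $(\beta s/4)$-net of $\mathcal F'\cap\mathcal B(y,s)$ with $O(1)$ points. Place a speck inside the ball of radius $\beta s/4$ around each net point. Then, for every $x\in\mathcal F'$, the ball of radius $\beta(\delta+\mathrm{dist}(x,Y))$ around $x$ contains a speck.

By (5) and (6), $\delta+\mathrm{dist}(q',Y)\le(1+\Lambda)(\delta+\ell)$. So $\mathcal B(q',(\delta+\ell)/(2\chi))$ contains a speck, and (5) forces $\ell<\delta$. Hence $q'=q$, the ball $\mathcal B(q,\delta)$ contains a speck, and $\mathrm{dist}(q,Y)\le3\Lambda\delta$.

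If a vertex $v$ has a speck in $\mathcal B(v,s)$, then Lemma IV.1(ii) shows that its incoming edge is shorter than $\chi s$. The ball of radius $(1+\chi)s$ around its parent contains the same speck. Thus $q$ and its first $k-1$ ancestors lie within $(1+\chi)^k\delta$ of $q$. None of them is $x_{\rm init}$, and their incoming edges are shorter than $1$, so they are $k$ distinct samples.

Consequently, $T\le t$ requires $k$ of the first $t$ samples to lie within $(3\Lambda+(1+\chi)^k)\delta$ of a single point of $Y$. A union bound completes the proof. ∎

The next result is our main construction. It covers a surface with flat ellipsoids that overlap like roof tiles, and then treats the seams in the same way at a finer scale.

**Lemma VI.2.** *(A Wall of Ellipsoids with Thin Seams):* Let $n\ge3$ and $\varepsilon>0$. There are $K\ge2$, $\Lambda$, $C$, and $s_0>0$, depending only on $n$ and $\varepsilon$, with the following property. For every $\delta=s_0K^{-J}$, $J\in\mathbb Z_{>0}$, there are ellipsoids in $\mathcal A$ of aspect ratio at most $K$ with pairwise disjoint closures, a set $\Omega$ as above, and a set $Y$ satisfying (6). Both the number of ellipsoids and $|Y|$ are at most $C\delta^{-(n-2+\varepsilon)}$.

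*Proof.* In this proof, implicit constants depend only on $n$. We proceed through the scales $s=s_0,s_0/K,\dots,\delta$. At each scale we have a family of obstacles, a compact set $\Omega$ equal to the closure of its interior, and a finite set $X$ of *active points*. The set $Y$ consists of all points that have been active so far.

The *depth* of $z$ is $\mathrm{dist}(z,\mathcal F_0)$, computed with the current obstacles. A point is *sealed* if it lies in an obstacle and $\mathrm{dist}(z,Y)$ is at most $\Lambda$ times its depth. Sealed points stay sealed as the construction proceeds. We maintain two properties:

(a) the obstacles are pairwise at distance at least $s$;

(b) every point of $\partial\Omega$ is sealed or within distance $s$ of $X$.

Initially there are no obstacles, $\Omega=\mathcal B(0,5)$, and $X$ is an $s_0$-net of $\partial\Omega$. We describe the passage from $s$ to $\sigma=s/K$.

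**Flattening the unsealed boundary.** Take a cubical grid of mesh $s$ with a uniformly random translation. Form $\Omega'$ by adding to $\Omega$ all closed grid cubes that come within $2s$ of $X$. These cubes have $O(|X|)$ facets, whose union we call $G$. By (b), every point of $\partial\Omega'$ is sealed or lies in $G$.

For $x$ in a grid hyperplane $H$, let $d(x)$ be its distance to the union of the obstacle boundaries and the other grid hyperplanes. Then $d\le s/2$, and $d$ is $1$-Lipschitz on $H$. We claim that, for all $a>0$,

$$\mathbb E\,\mathrm{area}\{x\in G:d(x)\le a\}\lesssim|X|s^{n-2}a.\tag{7}$$

This is clear for $a\ge s$, and for the points within $a$ of another grid hyperplane. For the remaining points, note that $G$ lies in the balls of radius $(2+\sqrt n)s$ around $X$. By (a), only $O(1)$ obstacles come within $s$ of each ball.

In one such ball, the points within $a$ of a given obstacle boundary have volume $O(s^{n-1}a)$. This follows from the coarea formula, since the level sets of the signed distance bound convex sets and so have area $O(s^{n-1})$ in the ball. Finally, the expected area of the grid hyperplanes inside a fixed set is $n/s$ times its volume. This proves (7).

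**Subdividing the facets.** Let $L$ be a power of two, depending only on $n$ and fixed below, and let $K\ge2L$ be a power of two. A dyadic subcube $Q$ of a facet, with side $a_Q$ and center $x_Q$, is *clear* if $d(x_Q)\ge100n\,a_Q$. As in a Whitney decomposition, subdivide every facet dyadically, stopping at cubes that are clear or have side $L\sigma$. Call the resulting cubes *terminal*.

Every terminal cube has a parent that is not clear. Hence

$$d\le201n\,a_Q\quad\text{on each terminal cube }Q.\tag{8}$$

By (7), the expected number of terminal cubes of side $a$ is $O(|X|(s/a)^{n-2})$.

Let $Q\subset H$ be terminal and clear, and consider the open ball of radius $d(x_Q)$ around $x_Q$. If it lies in an obstacle, all points of $Q$ have depth at least $\sigma$. Otherwise it misses all obstacles and contains no sealed point, so it meets $\partial\Omega'$ only in $H$. Each of its two open halves is then contained in $\Omega'$ or disjoint from it. If both halves are of the same type, then $Q$ misses $\partial\Omega'$, because $\Omega'$ is the closure of its interior. If they differ, call $Q$ *exposed*.

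**Adding the tiles.** Two exposed cubes $Q,Q'$ with $a_{Q'}\le a_Q$ are *neighbors* if $\|x_Q-x_{Q'}\|\le20n\,a_Q$. Since $Q$ is clear, neighbors lie in the same hyperplane. By (8), $201n\,a_{Q'}\ge d(x_{Q'})\ge80n\,a_Q$, so their sides are comparable. Each exposed cube thus has at most $\Delta$ neighbors, where $\Delta$ depends on $n$ but not on $L$. Choose colors $j_Q\in\{1,\dots,\Delta+1\}$ that differ between neighbors, and fix $L\ge3(\Delta+1)$.

On each exposed $Q$, on the side outside $\Omega'$, erect the closed box with base $Q$ and height $3j_Q\sigma\le a_Q$. Let $\Omega''$ be the union of $\Omega'$ and these boxes. Add an obstacle $E_Q$ centered at the center of the top face, with semi-axis $\sigma$ normal to $H$ and semi-axes $na_Q$ parallel to $H$.

The aspect ratio of $E_Q$ is at most $K$, since $100n\,a_Q\le s/2$. The top face lies in the concentric half-size copy of $E_Q$, so its points have depth at least $\sigma/2$. Also, $E_Q\subset\mathcal B(x_Q,2na_Q)$. It is therefore at distance at least $\sigma$ from the old obstacles and from the tiles of non-neighbors. Tiles of neighbors lie in parallel slabs of half-width $\sigma$ whose midplanes are at least $3\sigma$ apart. Hence (a) holds at scale $\sigma$.

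**Counting the new seams.** The relative interior of an exposed cube is interior to $\Omega''$. So a point of $\partial\Omega''$ that was not already sealed is of one of two kinds.

- It lies on a top face, or on a clear cube inside an obstacle. It then has depth at least $\sigma/2$ and lies within $O(s)$ of $X$. It is sealed if $\Lambda$ is a large enough multiple of $K$.
- It lies on a terminal cube of side $L\sigma$, or on a closed lateral face of a box.

Let the new active set $X'$ be a $\sigma$-net of the sets of the second kind. This gives (b) at scale $\sigma$. The boxes have height at most $L\sigma$, so a terminal cube of side $a$ contributes $O((a/\sigma)^{n-2})$ points. There are $O(\log K)$ possible sides, and hence

$$\mathbb E|X'|\lesssim\sum_a|X|\Big(\frac sa\Big)^{n-2}\Big(\frac a\sigma\Big)^{n-2}\lesssim|X|K^{n-2}\log K.$$

Choose $K$ so large that $\mathbb E|X'|\le K^{n-2+\varepsilon}|X|$, and fix a translation for which $|X'|$ is at most this bound. The step adds $O(K^{n-1}|X|)$ obstacles.

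Everything added at scale $s$ lies within $O(s)$ of $X$. For small $s_0$, all additions therefore stay within distance $1$ of $\partial\mathcal B(0,5)$. At scale $\delta$, property (b) gives (6). The stated counts follow by summing a geometric series. ∎

**Proposition VI.3.** *(Lower Bound for Disjoint Ellipsoids):* Let $n\ge3$ and $\varepsilon>0$. There is $\kappa=\kappa(n,\varepsilon)$ such that, for every $\chi\ge1$, there are environments of at most $M$ ellipsoids of aspect ratio at most $\kappa$ in which

$$\mathbb P\big(T\ge M^{\frac n{n-2}-\varepsilon}\big)\to1\qquad\text{as }M\to\infty.$$

*Proof.* Choose $\varepsilon'\in(0,1)$ and an integer $k\ge2$ such that
$$\frac{n-n/k}{n-2+2\varepsilon'}>\frac n{n-2}-\varepsilon.$$
Apply Lemma VI.2 with $\varepsilon'$, taking the smallest admissible $\delta$ with $\delta^{-(n-2+2\varepsilon')}\le M$. Then apply Lemma VI.1. The number of obstacles is $O(\delta^{-(n-2+\varepsilon')}\log(1/\delta))$, which is at most $M$ for large $M$.

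Since $|Y|=O(\delta^{1-n})$, we obtain $\mathbb P(T\le\delta^{-n+n/k})=O(\delta)$. The claim follows from $\delta\le KM^{-1/(n-2+2\varepsilon')}$. ∎

For spherical obstacles, an Apollonian packing can replace Lemma VI.2. We use two known facts. The Apollonian gasket has Hausdorff dimension $1.30568\ldots$ [16]. As the limit set of a non-elementary geometrically finite Kleinian group, it has the same box dimension [17].

**Corollary VI.4.** *(Balls in Three Dimensions):* For $n=3$, there are environments of at most $M$ balls in which $\mathbb P(T\ge M^{2.29})\to1$ as $M\to\infty$.

*Proof.* Let $\Omega=\mathcal B(0,5)$, and take the Apollonian packing of $\partial\Omega$ generated by four equal, mutually tangent caps. Each cap is cut out by an open ball orthogonal to $\partial\Omega$. These balls are disjoint. The largest have radius $5\sqrt2$ and center of norm $5\sqrt3$, and all lie in $\mathcal A$. Keep the balls of radius at least $2\delta$, and reduce their radii by $\delta$.

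For small $\delta$, the gasket has a $\delta$-net $Y$ with $|Y|\le\delta^{-1.306}$. By Lemma A.1(iv), $O(|Y|)$ balls are kept. By orthogonality, the distance from a point of a cap to its boundary circle is at most a constant times its depth in the original ball. This gives (6) with $\Lambda=O(1)$. Since $3/1.306>2.29$, Lemma VI.1 with large $k$ yields the claim as in the previous proof. ∎

### B. Matching Upper Bound

In dimension at least three, a curve can go around the place where two obstacles nearly touch. It may then run through a thin slit, but Lemma IV.2 only requires its cells to have enough free volume.

**Proposition VI.5.** *(Iteration Bound for Disjoint Ellipsoids):* Let $n\ge3$. Under (A1)–(A3), $\mathbb P(T>iCM^{n/(n-2)})\le2^{-i}$ for all integers $i\ge1$, where $C$ depends only on $n,\kappa,\chi,D$. In particular, $\mathbb E[T]\lesssim M^{n/(n-2)}$.

*Proof.* Set $L=320\kappa^3$, $K=\max\{\kappa^2L^2,2L/\theta\}$, and $\delta=c_0M^{-1/(n-2)}$, with $c_0\le1/(32K)$ chosen at the end. An obstacle is *large* if $r_l\ge K\delta$. A point $x$ is *good* if $\mathcal B(x,1/2)\subset\mathcal R$ and some $z\in\mathcal B(x,2L\delta)$ is at distance at least $\delta$ from all large obstacles.

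**Volume of a good cell.** We first show that

$$x\text{ good and }\rho(x)\ge3K\delta\quad\Longrightarrow\quad\mathrm{vol}(\mathcal C(x))\gtrsim\delta\rho(x)^{n-1}.\tag{9}$$

Let $s=\theta\rho(x)\ge6L\delta$, so that $\mathcal B(z,s/2)\subset\mathcal B(x,s)$. By (2), every obstacle meeting $\mathcal B(x,s)$ has $r_l\ge\rho(x)/3>7\kappa^2s$. Such obstacles are large, and by Lemma A.1(iii) there are at most two.

Each lies in a half-space at distance $\delta$ from $z$. It therefore covers at most half of $\mathcal B(z,s/2)$, less a slab of volume $\gtrsim\delta s^{n-1}$. This proves (9).

**A random curve avoiding the large obstacles.** Choose orthonormal coordinates with $x_{\rm goal}-x_{\rm init}$ along $e_1$. Translate $[x_{\rm init},x_{\rm goal}]$ by a uniform vector in $\{0\}\times[-\frac1{2\sqrt n},\frac1{2\sqrt n}]^{n-1}$. Let $\Pi$ be the plane through the translated segment with directions $e_1,e_2$. Replace each chord cut by a large obstacle with the boundary arc of its section in $\Pi$ on the $e_2$ side.

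This gives a connecting curve $\gamma_0$ with $\mathcal B(x,1/2)\subset\mathcal R$ for all $x\in\gamma_0$. Its mean length measure satisfies

$$\mu_0(\mathcal B(x,s))\lesssim s^{n-1}\qquad\text{for all }x\text{ and }s>0.\tag{10}$$

To see this, we may assume $s\le D$. The plane $\Pi$ meets the ball with probability $O(s^{n-2})$. Given $\Pi$, the sections are disjoint ellipses of the form (A1), with size parameters $r'_l$. The segment meets such an ellipse with probability $O(r_l')$, and its boundary has length $O(\min\{r'_l,s\})$ in the ball.

Among the ellipses that meet the ball, those with $r'_l\le s$ satisfy $\sum(r'_l)^2\lesssim s^2$ by comparing areas. The others are $O(1)$ in number, by Lemma A.1(iv) in the plane. So the conditional expected length is $O(s)$, which proves (10).

**Isolating the near contacts.** Consider large obstacles $\mathcal O_i,\mathcal O_j$ at distance $d\le4\delta$, with $r=r_j\le r_i$. Choose orthonormal coordinates $(y,\zeta)\in\mathbb R^{n-1}\times\mathbb R$ in which their closest points are $(0,0)$ and $(0,d)$, respectively. Define

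$$w=5\sqrt{\kappa\delta r},\qquad Z=\{\|y\|\le5w,\ |\zeta|\le L\delta\}.$$

By Lemma A.1(i), $\mathcal O_i\subset\{\zeta\le0\}$ and $\mathrm{Cl}(\mathcal O_j)\subset\{\zeta\ge\|y\|^2/(2\kappa r)\}$. Since $\sqrt{8\kappa\delta r}+2\delta<w$,

$$\zeta\le2\delta\ \text{ and }\ \mathrm{dist}((y,\zeta),\mathcal O_j)\le2\delta\quad\Longrightarrow\quad\|y\|<w,\ \ \zeta\ge-2\delta.\tag{11}$$

Moreover,
$$\frac{\kappa^2(25w^2+L^2\delta^2)}{2r}\le313\kappa^3\delta<(L-4)\delta.$$
By Lemma A.1(ii), the bottom face of $Z$ lies in $\mathcal O_i$ and its top face lies in $\mathcal O_j$. Every point of $Z$ is thus within $2L\delta$ of both. Since $K>14\kappa^2L$, Lemma A.1(iii) shows that no third large obstacle comes within $2L\delta$ of $Z$. In particular, the cylinders of different pairs are disjoint.

Every $(y,\zeta)\in Z$ with $\|y\|\ge w$ is good: take $z=(y,\delta)$ and use (11).

Every $x\in\gamma_0$ outside all cylinders is good as well. Indeed, by (11), at most one large obstacle is within $2\delta$ of $x$. If there is one, obtain $z$ by moving $x$ a distance $\delta$ along the outer normal at the nearest point of that obstacle. Otherwise take $z=x$.

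**Going around the near contacts.** In each cylinder, apply Lemma A.2 to $\gamma_0$ with $m=n-1\ge2$, $a=2w$, and $b=4w$. The push fixes the lateral boundary of $Z$, and $\gamma_0$ avoids the top and bottom faces. The endpoints of $\gamma_0$ lie in no cylinder. So the result $\gamma$ is almost surely a connecting curve, and all its points are good.

The bound (10) also holds for $\gamma$ when $s\ge\delta$. Consider the cylinders that meet $\mathcal B(x,s)$. Those with $w\le s$ are disjoint and lie in a ball of radius $O(s)$. By Lemma A.2 and (10), they contribute $O(s^{n-1})$ in total.

A cylinder with $w>s$ comes from two obstacles within $O(s)$ of $x$ with $r_l\ge s/(25\kappa)$. By Lemma A.1(iv) there are $O(1)$ such cylinders. By Lemma A.2 and (10), each contributes $O(s^{n-1})$.

**Selecting a curve.** If $\rho<3K\delta$ somewhere on $\gamma$, then $\gamma$ spends length at least $K\delta$ in $\{\rho\le4K\delta\}\subset\bigcup_l\mathcal B(c_l,4K\delta)$. This has probability $O(M\delta^{n-2})=O(c_0^{n-2})$, which is at most $1/3$ for small $c_0$.

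Lemma IV.2(iii) gives $\mathbb E[N_s]\lesssim Ms^{n-2}$ for dyadic $s\in[\delta,1]$. Therefore

$$\mathbb E\sum_{s\ge\delta}\frac{N_s}{\delta s^{n-1}}\lesssim\sum_{s\ge\delta}\frac M{\delta s}\lesssim\frac M{\delta^2}.$$

By Markov's inequality, some realization has $\rho\ge3K\delta$ throughout and a sum that is $O(M/\delta^2)$. Cells on the prepended segment are full balls, and (9) applies to the others. Lemma IV.2(ii) thus holds with $S\lesssim M/\delta^2\lesssim M^{n/(n-2)}$. ∎

### C. The Planar Case

In the plane, a curve cannot go around a near contact locally. One speck placed there forces the tree to sample at the scale of the gap.

**Proposition VI.6.** *(No Bound in the Plane):* Let $n=2$. There is $M_0$, depending only on $\chi$, such that for every small $\delta>0$ some environment of at most $M_0$ discs has $\mathbb P(T\le t)\lesssim t\delta^2$ for all $t$. In particular, $\mathbb E[T]\gtrsim\delta^{-2}$.

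*Proof.* Let $\Omega$ be an equilateral triangle of side $20$ centered at the origin. Place discs of radius $10-\delta$ at its vertices and discs of radius $\delta/2$ at the midpoints of its sides. These six discs lie in $\mathcal A$ and define $\mathcal F_0$. Let $\beta=1/(10\chi)$ and $\delta\le\beta$. Add $O(1)$ specks so that $\mathcal B(x,\beta/\chi)$ contains one for every $x\in\mathcal F'$.

By (5), the edge $p\to q$ entering $\Omega$ is shorter than $\beta$. Its crossing point $z$ is within $\beta$ of $\mathcal F_0$, and hence within $\beta+\delta$ of a midpoint. Take coordinates $(y,\zeta)$ at that midpoint, with $\zeta$ along the side and $y$ pointing into $\Omega$.

A free point with $|\zeta|\le1$ satisfies $y^2+(10-|\zeta|)^2\ge(10-\delta)^2$, so $|\zeta|\le2\delta+y^2$. Write $p=(-a,\zeta_p)$ and $q=(b,\zeta_q)$, where $a>0$ and $0\le b\le\beta$. Then

$$\|z\|=\frac{|b\zeta_p+a\zeta_q|}{a+b}\le2\delta+ab\le2\delta+\beta\|z-p\|.$$

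The midpoint disc therefore lies in $\mathcal B(z,3\delta+\beta\|z-p\|)$. Lemma IV.1(ii) forces $\|z-p\|<4\chi\delta$, so this disc lies in $\mathcal B(p,8\chi\delta)$.

By the same lemma, the edge into $p$ is shorter than $8\chi^2\delta<1$. Hence $p$ is a sample within $8\chi\delta$ of one of the three midpoints, and a union bound gives the result. ∎

**Remark VI.7.** *(Scope of the Lower Bounds):* The lower bounds on $T$ use step 4 only through Lemma IV.1(ii), which does not depend on the dynamics or the gains. They are thus unaffected by additional retries. They also hold if $P_q$ depends on both endpoints of the edge, within the bounds in (A3), and if the planner omits steering and tests each sample against every vertex. They do not cover CLFs of unbounded condition number, nonuniform sampling, or a steering length that shrinks with $M$. •

## VII. Conclusions

We have bounded the iterations of `C-CLF-CBF-RRT` under (A1)–(A3) in terms of the number of obstacles. For $n\ge3$, the exponent $n/(n-2)$ holds for every bound on the aspect ratio, and it is the smallest exponent that does. In the plane, the number of obstacles does not control the running time. Under separation, the worst case has order $M^{n/(n-1)}/(\log M)^{1/(n-1)}$ and is attained by obstacles of negligible volume, so this cost comes from certifying entire sublevel sets. Open questions include the exact exponent for a fixed aspect ratio, upper bounds for underactuated systems, and the gain available from CLFs that are stretched along each edge.

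## Appendix

We collect here two elementary geometric facts used above.

**Lemma A.1.** *(Geometry of Disjoint Ellipsoids):* Assume (A1). Let $z\in\partial\mathcal O_l$ have outer unit normal $\nu$, and let $v\in\mathbb R^n$.

(i) If $z+v\in\mathrm{Cl}(\mathcal O_l)$, then $\nu^Tv\le-\|v\|^2/(2\kappa r_l)$.

(ii) If $\nu^Tv<-\kappa^2\|v\|^2/(2r_l)$, then $z+v\in\mathcal O_l$.

(iii) If three obstacles are within distance $s$ of a point $x$, then one of them has $r_l\le7\kappa^2s$.

(iv) For $a\ge1$, the number of obstacles with $r_l\ge s/a$ within distance $as$ of a point is bounded in terms of $n,\kappa,a$.

*Proof.* Let $\omega=\|R_l(z-c_l)\|$, which lies in $[r_l,\kappa r_l]$. Then $h_l(z+v)=2\omega\,\nu^Tv+v^TR_lv$, and (i) and (ii) follow.

By (ii), $\mathcal O_l$ has an inner tangent ball of radius $r_l/\kappa^2$ at every boundary point. By convexity, if $\mathrm{dist}(x,\mathcal O_l)\le s$ and $b\le r_l/\kappa^2$, then $\mathcal O_l$ contains an open ball of radius $b$ centered in $\mathcal B(x,b+s)$. Comparing volumes gives (iv).

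For (iii), take $b$ to be the smallest of the three values $r_l/\kappa^2$. The three centers are pairwise at least $2b$ apart. Among any three points of $\mathcal B(x,b+s)$, two are within $\sqrt3(b+s)$ of each other. Hence $2b\le\sqrt3(b+s)$, so $b\le7s$. ∎

The second fact is a variant of the projection argument in [14].

**Lemma A.2.** *(Random Radial Push):* Let $2\le m\le n$, and write points as $(y,\zeta)\in\mathbb R^m\times\mathbb R^{n-m}$. Given $0<w<a<b$, draw $\xi$ uniformly from the ball of radius $w$ around the origin of $\mathbb R^m$, and define

$$\psi(u)=a\max\{1-\|u\|/b,0\}\frac u{\|u\|},\qquad\Psi(y,\zeta)=(y+\psi(y-\xi),\zeta).$$

Away from $\{y=\xi\}$, the map $\Psi$ is locally Lipschitz. It fixes the points with $\|y\|\ge b+w$ and sends the others into $\{a-w<\|y\|\le b+w\}$.

Let $\gamma$ be a random curve, independent of $\xi$, with mean length measure $\mu$. Then $\gamma$ almost surely avoids $\{y=\xi\}$, and for all Borel sets $Z$ and $A$,

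$$\mathbb E\big|\Psi(\gamma\cap Z)\cap A\big|\le\big(1+2(b/w)^m\big)\sup_{v\in\mathbb R^n}\mu\big(Z\cap(A+v)\big).$$

*Proof.* The map $u\mapsto u+\psi(u)$ sends $\{0<\|u\|\le b\}$ onto $\{a<\|u\|\le b\}$ and fixes all points with $\|u\|\ge b$. This gives the first assertions. The projection of $\gamma$ to $\mathbb R^m$ has measure zero because $m\ge2$, so it almost surely misses $\xi$.

Where $u=y-\xi$ satisfies $\|u\|<b$, the map $\Psi$ stretches lengths by at most $b/\|u\|$. Let $\omega_m$ be the volume of the unit $m$-ball. By Fubini's theorem, the expectation is at most

$$\mu(Z\cap A)+\frac1{\omega_mw^m}\int_{\|u\|<b}\frac b{\|u\|}\,\mu\big(Z\cap(A-(\psi(u),0))\big)\,du.$$

The result follows from $\int_{\|u\|<b}(b/\|u\|)\,du=\frac m{m-1}\omega_mb^m\le2\omega_mb^m$. ∎
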